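\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Constant-Factor Energy Guarantees for Least-Squares Acceleration Control Through Given Green Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Analytical eco-driving controllers minimize the integral of the squared acceleration in place of the energy that a vehicle consumes. This paper bounds the worst-case price of that substitution. The road may contain any number of traffic lights, as well as time-varying position bounds due to other vehicles. Trajectories are compared at the same arrival time and through the same green windows. We prove that the least-squares acceleration, divided by $4\kappa$, costs no more than any feasible acceleration under every convex nondecreasing cost of its magnitude. Here $\kappa$ is the ratio of the larger to the smaller of the acceleration and braking limits. If the speed and acceleration limits are inactive, the constant is $3$, which is sharp. If the acceleration limits are inactive, the total kinetic energy gained and shed is at most $27/5$ times the minimum, even with active speed limits. This constant is also sharp. None of these constants depends on the number, spacing or timing of the lights. In contrast, using the squared acceleration to choose the green windows can lose a factor of order $\sqrt{N}$ on a road with $N$ blocks.
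\end{abstract}

\section{Introduction}

A vehicle that knows the timing of the signals ahead can adjust its speed and cross them without stopping. Meng and Cassandras \cite{mc1} solved this Economical Arrival and Departure (ECO-AND) problem analytically for one light, and later reduced its multi-light version to a parametric program \cite{mc2}. Their solutions are explicit because energy is represented by $\int u^2dt$, where $u$ is the acceleration. The same criterion is used for coordination at signal-free intersections \cite{zmc}, and closed-form solutions of the constrained problem remain an active topic \cite{tbm}.

Actual consumption is not quadratic in $u$. The energy lost in the brakes, for example, depends on how much kinetic energy is shed, and shedding it gently does not recover it. The quadratic criterion is usually supported by the argument that it discourages braking, together with simulations \cite{ard}. Hadjigeorgiou and Timotheou \cite{ht} compare it numerically with other surrogates and propose minimizing the positive part of the control instead. We know of no worst-case bound on what it loses along a signalized road.

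The closest mathematical results concern two simpler situations. If the cost depends on speed alone, the taut string through a corridor minimizes all convex costs at once \cite{salehi}, but it changes speed instantaneously. If all crossing times are prescribed and there are no inequality constraints, the least-squares trajectory is a cubic spline. Its acceleration is then the orthogonal projection of any competing acceleration onto a space of linear splines. Ciesielski \cite{cie} bounded this projection by $3$ in the maximum norm. The bound is sharp \cite{osk}, and Shadrin \cite{sha} proved mesh-independent bounds in all degrees. This special case of Theorem~\ref{T1}(C) below is therefore classical. With green windows, other vehicles and limits, the solution depends nonlinearly on the data. Moreover, kinetic energy turnover is not a function of the distribution of $u$ alone, so projection bounds do not give its constant.

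Here we treat the constrained problem directly. We divide the trip at the times when the least-squares vehicle and a competitor are side by side. Between such times, the optimality conditions restrict the shape of the acceleration. This gives local inequalities whose boundary terms cancel along the road. The contributions are as follows.

\begin{itemize}
\item For given green windows and arrival time, one trajectory is optimal for all convex nondecreasing costs of $|u|$, up to a rescaling of $u$ by $4\kappa$. All constraints may be active. With inactive speed and acceleration limits, the sharp constant is $3$.

\item Under the same comparison, and with inactive acceleration limits, the sharp constant for kinetic energy turnover is $27/5$. For level-road trips that end at their initial speed, a bound on energy with drag and regeneration follows.

\item No constant bound on speed variation or kinetic energy turnover survives if the quadratic criterion also chooses the windows, even for equally spaced, synchronized lights.
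\end{itemize}

Section~\ref{s2} states the problem. Section~\ref{s3} proves the guarantees, for convex costs in Subsection~\ref{s31} and for kinetic energy in Subsection~\ref{s32}. Section~\ref{s4} gives the examples that establish the lower bounds, and Section~\ref{s5} concludes.

\section{Problem Formulation}\label{s2}

The position $x$, speed $v$ and acceleration $u\in L^2[0,t_p]$ obey
\begin{equation}
\dot x=v,\quad \dot v=u,\quad x(0)=0,\quad v(0)=v_0,\quad x(t_p)=l, \label{dyn}
\end{equation}
where $l>0$. The terminal speed is either free or prescribed as $v(t_p)=v_p$. In the latter case we regard this condition as part of (\ref{dyn}). The limits are
\begin{align}
v_{\min}&\le v(t)\le v_{\max}, \label{vl}\\
u_{\min}&\le u(t)\le u_{\max}, \label{ul}
\end{align}
with $0\le v_{\min}<v_{\max}$ and $u_{\min}<0<u_{\max}$. Put
\[
U=\min\{u_{\max},-u_{\min}\},\qquad \kappa=\frac{\max\{u_{\max},-u_{\min}\}}{U}.
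\]
The vehicle simulated in \cite{mc1} has $\kappa=2.9/2.5=1.16$.

Since $x$ is nondecreasing, the vehicle crosses a light at position $l_i$ during a green window $[t_i^-,t_i^+]\subset[0,t_p]$ exactly when $x(t_i^-)\le l_i\le x(t_i^+)$. A fixed gap to a vehicle with a known trajectory is also a bound on position, as is Newell's delayed following rule \cite{newell}. We cover all of these by the constraint
\begin{equation}
x(t)\in X(t),\qquad 0\le t\le t_p, \label{cor}
\end{equation}
where each $X(t)$ is a closed interval, possibly unbounded. No regularity in $t$ is assumed.

\begin{problem}\label{P1}
Least-Squares Problem with Given Windows. For given $t_p$ and $X$, minimize
\[
J^u=\int_0^{t_p}u^2(t)\,dt
\]
subject to (\ref{dyn})--(\ref{cor}).
\end{problem}

We assume feasibility. The feasible controls form a closed convex subset of $L^2$, so there is a unique solution $x^*,v^*,u^*$. The ECO-AND problems of \cite{mc1,mc2} minimize $\rho_t t_p+\rho_uJ^u$ over the arrival time and the windows as well. If $\rho_u>0$, each of their solutions solves Problem~\ref{P1} for its own arrival time and windows.

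We call the acceleration limits \emph{inactive} if deleting (\ref{ul}) from Problem~\ref{P1} leaves $x^*$ unchanged. The speed and acceleration limits are inactive if deleting both (\ref{vl}) and (\ref{ul}) leaves $x^*$ unchanged. Besides convex costs of $|u|$, we study the speed variation and the kinetic energy turnover per unit mass,
\[
J^1=\int_0^{t_p}|u|\,dt,\qquad J^K=\int_0^{t_p}v|u|\,dt .
\]
These are the total variations of $v$ and $v^2/2$. We write $s_+=\max\{s,0\}$ and $s_-=(-s)_+$.

\section{Main Results}\label{s3}

We begin with two lemmas that serve both main theorems.

\begin{lemma}\label{L1}
If $g$ is continuous and convex on $[0,d]$ and $g(0)=0$, then
\begin{equation}
\int_0^d s\,g(s)\,ds\ge\frac{2d}{3}\int_0^d g(s)\,ds. \label{cen}
\end{equation}
If two affine functions on $[0,d]$ have end values $(a_0,a_1)$ and $(b_0,b_1)$, the integral of their product is
\begin{equation}
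\frac d6\,(2a_0b_0+a_0b_1+a_1b_0+2a_1b_1). \label{prod}
\end{equation}
\end{lemma}

See Appendix~\ref{A1} for the proof.

The next lemma contains the optimality conditions. Piecewise linear costates are familiar from \cite{mc1,mc2} and from constrained interpolation \cite{don}. What we need is the relation between their corners and the position of a competitor. Stating the lemma for an approximating sequence avoids any constraint qualification.

\begin{lemma}\label{L2}
Let $x$ be feasible for Problem~\ref{P1}. There are trajectories $x_n^*,x_n$ that satisfy (\ref{dyn}) and the limits (\ref{vl}), (\ref{ul}) widened by $1/n$, with $u_n^*\to u^*$ and $u_n\to u$ in $L^2$. For each $n$, the functions $f=u_n^*$, $w=u_n$ and $y=x_n-x_n^*$ have the following properties.
\begin{enumerate}
\item[(a)] $f=\sat\lambda$, where $\lambda$ is continuous and piecewise linear and $\sat$ clips to the widened acceleration limits.
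\item[(b)] $y(0)=\dot y(0)=y(t_p)=0$ and $\lambda(t_p)\dot y(t_p)=0$.
\item[(c)] There is a step function $p$ such that $\dot\lambda=p$ a.e.\ outside finitely many intervals, called cruise arcs. On a cruise arc, $\lambda=0$ and $p\dot y\ge0$ a.e.
\item[(d)] Finitely many zeros of $y$ divide $[0,t_p]$ into cells. Each cell is either negative, meaning that $y\le0$ and $p$ is nonincreasing in it, or positive, meaning that $y\ge0$ and $p$ is nondecreasing in it.
\end{enumerate}
The lemma also holds with (\ref{ul}) deleted, and then $f=\lambda$. If (\ref{vl}) is deleted too, there are no cruise arcs.
\end{lemma}

See Appendix~\ref{A2} for the proof. Note that $\ddot y=w-f$.

\subsection{Convex Acceleration Costs}\label{s31}

\begin{theorem}\label{T1}
For every feasible trajectory $x$ of Problem~\ref{P1} and every convex nondecreasing $\varphi:[0,\infty)\to[0,\infty)$,
\begin{equation}
\int_0^{t_p}\varphi\Big(\frac{|u^*|}{C}\Big)dt\le\int_0^{t_p}\varphi(|u|)\,dt, \label{main}
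\end{equation}
and $J^1(x^*)\le M J^1(x)$, with the following constants.
\begin{enumerate}
\item[(A)] In general, $C=4\kappa$ and $M=3+\kappa$.
\item[(B)] If the acceleration limits are absent or inactive, $C=4$ and $M=3$.
\item[(C)] If the speed and acceleration limits are absent or inactive, $C=M=3$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In (B) and (C), delete the inactive limits. Let $\eta=4$ in (A) and (B), and $\eta=3$ in (C). We will show that
\begin{equation}
\int_0^{t_p}(|u^*|-\eta\theta)_+dt\le M\int_0^{t_p}(|u|-\theta)_+dt \label{level}
\end{equation}
for all $\theta\ge0$, with the restriction $\theta\le U/4$ in (A).

This implies the theorem. Taking $\theta=0$ gives the bound on $J^1$. Since $C\ge\max\{\eta,M\}$, (\ref{level}) gives (\ref{main}) for $\varphi(s)=(s-\theta)_+$. For $\theta>U/4$ in (A), the left side of (\ref{main}) vanishes, because $|u^*|\le\kappa U$. Every admissible $\varphi$ is a constant plus an integral of the functions $(s-\theta)_+$, $\theta\ge0$, against a nonnegative measure.

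\emph{Step 1: Reduction to one branch.} Both sides of (\ref{level}) are continuous in $L^2$, so it suffices to prove it for a pair $f,w$ from Lemma~\ref{L2}. Widening the limits increases $U$ and does not increase $\kappa$.

Split each cell into at most two \emph{branches}, on each of which $p\ge0$ or $p\le0$. By continuity in $\theta$, we may assume that $\theta>0$ and that $|\lambda|\ne\eta\theta$ at all branch endpoints. Dividing trajectories and limits by $\theta$, we may take $\theta=1$. In (A), we now have $U\ge4$ and $|f|\le\kappa U$, and we set $\varepsilon=1/U$. In (B) and (C), we set $\varepsilon=0$. In all three settings, $\varepsilon\le1/4$, $3+\varepsilon|f|\le M$, and $f=\lambda$ wherever $|\lambda|\le\eta$. Define
\[
\psi(s)=\begin{cases}3\sgn s+\varepsilon s,&|s|>\eta,\\ 0,&|s|\le\eta.\end{cases}
\]
We claim that on each branch $[c,\beta]$,
\begin{equation}
M\!\int_c^\beta(|w|-1)_+dt\ge\int_c^\beta(|f|-\eta)_+dt+\big[\psi(\lambda)\dot y\big]_c^\beta. \label{br}
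\end{equation}
When (\ref{br}) is summed over the branches, the boundary terms telescope to zero by Lemma~\ref{L2}(b). This yields (\ref{level}).

Inequality (\ref{br}) and properties (a), (c), (d) are preserved by reversing time and by changing the sign of both trajectories. Hence we may assume that on the branch
\[
y\le0,\qquad y(\beta)=0,\qquad p\le0\text{ is nonincreasing}.
\]
Then $\lambda$ is nonincreasing. The parts of cruise arcs where $p<0$ form a single closed interval $E$, possibly empty. We have $\lambda=0$ and $\dot y\le0$ on $E$, and $\dot\lambda=p$ a.e.\ off $E$.

\emph{Step 2: Test functions.} Call a piecewise linear function $k$, possibly with interior jumps, a test function if $k=\psi(\lambda)$ at $c$ and $\beta$, and
\[
dk=q\,dt+d\nu,
\]
where $q\le0$ is nonincreasing and $\nu\ge0$ is a measure on $E$. Two integrations by parts give
\begin{align*}
\int_c^\beta k\ddot y\,dt&=[k\dot y]_c^\beta+q(c^+)y(c)+\int_{(c,\beta)}y\,dq-\int_E\dot y\,d\nu\\
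&\ge\big[\psi(\lambda)\dot y\big]_c^\beta .
\end{align*}
Set
\[
h=k-\varepsilon(\lambda-f),\qquad G=hf-|h|.
\]
Since $w$ obeys the limits to which $f$ is clipped, $(\lambda-f)\ddot y\le0$. If $|h|\le M$, it follows that
\[
M(|w|-1)_+\ge hw-|h|=h\ddot y+G\ge k\ddot y+G.
\]
To prove (\ref{br}), it is thus enough to find a test function with $|h|\le M$ and
\begin{equation}
\int_c^\beta G\,dt\ge\int_c^\beta(|f|-\eta)_+dt. \label{gain}
\end{equation}
At any time when $|\lambda|>\eta$ and $k=\psi(\lambda)$, we have $|h|=3+\varepsilon|f|\le M$ and
\begin{equation}
G\ge3(|f|-1)\ge(|f|-\eta)_+. \label{pt}
\end{equation}

\emph{Step 3: Construction.} Put $A=3+\varepsilon\eta\le M$. There are four cases.

\emph{Case I: $|\lambda|$ does not cross $\eta$.} Take $k=\psi(\lambda)$. If $|\lambda|>\eta$, then $q=\varepsilon p$ and (\ref{pt}) applies. If $|\lambda|<\eta$, then $k=h=0$ and both sides of (\ref{gain}) vanish.

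\emph{Case II: $|\lambda(c)|<\eta$ and $\lambda(\beta)<-\eta$.} Let $\lambda(\tau)=-\eta$. Take $k=0$ on $[c,\tau]$, and on $[\tau,\beta]$ take
\[
k=\varepsilon(\lambda+\eta)-A\chi,\qquad \chi(t)=\frac{t-\tau}{\beta-\tau}.
\]
This function is concave and nonincreasing, so it is a test function. On $[\tau,\beta]$ we have $-M\le h\le-3\chi$. Both $\chi$ and $|f|$ are nondecreasing there, so Chebyshev's integral inequality gives
\[
\int_\tau^\beta G\,dt\ge3\int_\tau^\beta\chi(|f|-1)\,dt\ge\frac32\int_\tau^\beta(|f|-1)\,dt.
\]
This proves (\ref{gain}).

\emph{Case III: $\lambda(c)>\eta$ and $|\lambda(\beta)|<\eta$.} Let $\lambda(\tau)=\eta$ and $m=|p(\tau^-)|>0$. The interval $[\tau,\beta]$ consists of a piece of length $P>0$ where $\lambda>0$, then $E$, and then a piece of length $Q\ge0$ where $\lambda<0$. Since $|p|$ is nondecreasing,
\[
Q\le P,\qquad d:=P+Q\le2\eta/m,\qquad \sigma:=Q/d\le1/2.
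\]
Define $\chi$ on $[\tau,\beta]$ as follows. On the first piece it falls from $1$ to $\sigma$ with slope $-1/d$. On $E$ it keeps this slope until it reaches $0$, if it does, and then stays at $0$. At the right end of $E$ it jumps up to $\sigma$. On the last piece it falls to $0$ with slope $-1/d$.

Take $k=\psi(\lambda)$ on $[c,\tau)$ and $k=A\chi$ on $[\tau,\beta]$. Then $q=\varepsilon p$ before $\tau$ and $q=-A/d$ after $\tau$. Since $A/d\ge3m/8\ge\varepsilon m$, this is a test function, and $|h|\le M$. By (\ref{pt}), it remains to show that $\int_\tau^\beta\chi(f-1)dt\ge0$.

Suppose that $\eta=4$. By concavity, $f$ lies above the affine function with end values $(4,0)$ on the first piece, and above the one with end values $(0,-4)$ on the last. Also $\int_E\chi\,dt\le\sigma Q/2$. By (\ref{prod}),
\begin{align*}
\int_\tau^\beta\chi(f-1)\,dt&\ge\frac{(5+\sigma)P}{6}-\frac{\sigma Q}{2}-\frac{7\sigma Q}{6}\\
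&\ge\frac{5(P-Q)}{6}\ge0.
\end{align*}
If $\eta=3$, then $E$ is empty and $\chi$ is affine. Now $f$ lies above the affine function with end values $(3,-3)$ on $[\tau,\beta]$, and (\ref{prod}) gives the lower bound $d(4-4)/6=0$.

\emph{Case IV: $\lambda(c)>\eta$ and $\lambda(\beta)<-\eta$.} The zero set $[z,z']$ of $\lambda$ is either $E$ or a single point. Let $Q=\beta-z'$ and $s=t-z'$. Set $\chi=1$ on $[c,z]$ and $\chi=1-2s/Q$ on $[z',\beta]$. On $E$, let $\chi$ fall with slope $-2/Q$, stay at $0$ if it gets there, and jump back to $1$ at $z'$. Then $k=3\chi+\varepsilon\lambda$ is a test function, with $q=\varepsilon p$ before $z$ and $q=\varepsilon p-6/Q$ after $z$. Moreover, $h=3\chi+\varepsilon f$ satisfies $|h|\le M$.

Let $m>0$ be the left limit of $|p|$ at the time when $\lambda=1$. Thus $|p|\le m$ before that time and $|p|\ge m$ after it. Where $\lambda>\eta$, we use (\ref{pt}). Where $0<\lambda\le\eta$, we have $G=(3+\varepsilon f)(f-1)\ge(3+\varepsilon)(f-1)$. This part therefore contributes a surplus of at least
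\begin{equation}
(3+\varepsilon)\frac{(\eta-1)^2-1}{2m}\ge\frac{9}{2m}. \label{res}
\end{equation}

On $[z',\beta]$ write $g(s)=-f(t)$. For some $d\in(0,Q]$, the function $g$ is convex with $g(0)=0$ and $g(s)\ge ms$ on $[0,d]$, and is saturated on $(d,Q]$. Integration by parts and (\ref{cen}) give
\begin{align*}
-3\int_0^Q\chi g\,ds&=3\int_0^d s\Big(1-\frac sQ\Big)g'\,ds\\
&\ge3\int_0^d s\Big(1-\frac sd\Big)g'\,ds\\
&=3\int_0^d\Big(\frac{2s}{d}-1\Big)g\,ds\ge\int_0^d g\,ds.
\end{align*}
Since $\int_z^\beta|\chi|\,dt\le Q/4+Q/2$, we obtain
\begin{align}
\int_z^\beta G\,dt\ge{}&\int_0^d\Big(g-\frac94+\varepsilon g(g-1)\Big)ds\notag\\
&+\int_d^Q\Big(\varepsilon g(g-1)-\frac94\Big)ds. \label{two}
\end{align}
The second integral occurs only in (A). There $\varepsilon g\ge1$, so its integrand is at least $g-13/4\ge(g-4)_+$. In the first integral, $\varepsilon g(g-1)\ge-1/16$, so the integrand is at least
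\[
g-3\ge(g-\eta)_+-(3-g)_+ .
\]
Finally, $g(s)\ge ms$ gives $\int_0^d(3-g)_+ds\le9/(2m)$. The surplus (\ref{res}) covers this loss, and (\ref{gain}) follows.
\end{IEEEproof}

\begin{corollary}\label{C1}
With $C$ as in Theorem~\ref{T1}, every feasible $u$ satisfies $\|u^*\|_{L^r}\le C\|u\|_{L^r}$ for all $1\le r\le\infty$. If some feasible trajectory has $|u|\le U/4$, then the acceleration limits are inactive.
\end{corollary}

The first statement follows from $\varphi(s)=s^r$ and the limit $r\to\infty$. For the second, apply the first with $r=\infty$ and $C=4$ to the problem without (\ref{ul}).

\subsection{Kinetic Energy}\label{s32}

When $v_{\min}>0$, Theorem~\ref{T1} bounds the loss in $J^K$ by the factor $Mv_{\max}/v_{\min}$. This deteriorates when the vehicle is allowed to crawl. The next theorem has no such dependence.

\begin{theorem}\label{T2}
Suppose that the acceleration limits are absent or inactive. The speed limits may be active. Then every feasible trajectory $x$ of Problem~\ref{P1} satisfies
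\[
J^K(x^*)\le\frac{27}{5}J^K(x).
\]
\end{theorem}

\begin{IEEEproof}
Delete (\ref{ul}) and take a pair from Lemma~\ref{L2}, so that $f=\lambda$. Adding $t/n$ to both positions makes both speeds nonnegative and does not change $f$, $w$ or $y$. Since $J^K$ passes to the limit, it suffices to treat this pair. We denote its speeds by $v^*$ and $v$, and assume that $v^*$ is not constant.

Choose $0=z_0<\dots<z_I=t_p$ so that $v^*$ is monotone and nonconstant on each \emph{swing} $[z_{j-1},z_j]$, with alternating directions. Each $z_j$ is a top or a bottom of $v^*$, and $\lambda(z_j)=0$ for $0<j<I$.

\emph{Step 1: Bounding the overshoot.} We assign to each $z_j$ an interval $S_j$ with $z_j$ as an endpoint. Let $e_j$ be one third of the variation of $v^*$ on $S_j$. We will find $\xi_j\in S_j$ such that
\begin{equation}
\begin{aligned}
v(\xi_j)&\ge v^*(z_j)-e_j&&\text{at a top},\\
v(\xi_j)&\le v^*(z_j)+e_j&&\text{at a bottom}.
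\end{aligned}\label{wit}
\end{equation}
By symmetry, consider a top $z$. If $\dot y(z)\ge0$, take $S_j=\{z\}$. This covers $z=0$. Otherwise $\dot y(z)<0$ and $\lambda(z)=0$, by Lemma~\ref{L2}(b) if $z=t_p$. Then either $y<0$ just after $z$, or $y>0$ just before $z$.

In the first case, let $S_j=[z,\beta]$, where $\beta$ is the right end of the negative cell just after $z$. The first nonzero values of $\lambda$ after $z$ are negative. Once they occur in this cell, $p$ is negative and nonincreasing, and no further cruise arc is possible in the cell. Hence $g(s)=-\lambda(z+s)$ is convex and nondecreasing on $[0,d]$, where $d=\beta-z$, and $g(0)=0$. Since $y(\beta)=0\ge y(z)$, (\ref{cen}) gives
\begin{align*}
\frac1d\int_z^\beta v\,dt\ge\frac1d\int_z^\beta v^*dt&=v^*(z)-\int_0^d\Big(1-\frac sd\Big)g\,ds\\
&\ge v^*(z)-\frac13\int_0^d g\,ds .
\end{align*}
This yields (\ref{wit}). In the second case, let $S_j=[\alpha,z]$, where $\alpha$ is the left end of the positive cell just before $z$. The same calculation applies to $g(s)=\lambda(z-s)$.

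On $S_j$, the function $|\lambda|$ is nondecreasing away from $z_j$. Thus $S_j$ cannot contain another $z_i$ at which $\lambda$ vanishes. In particular, it lies in one swing adjacent to $z_j$, and we say that this swing \emph{owns} $e_j$. If $S_j$ is a point, either adjacent swing may be chosen. Each nondegenerate $S_j$ stops at the first cell endpoint that it meets. Consequently the $S_j$ are ordered and have disjoint interiors. It follows that $\xi_0\le\dots\le\xi_I$, and that the numbers owned by a swing sum to at most one third of its speed change.

\emph{Step 2: An inequality for one swing.} Consider a swing between speeds $0\le a<b$, and put $\Delta=b-a$. Let $e$ and $\bar e$ be the numbers attached to its bottom and top. Since speeds are nonnegative, $\bar e\le b/3$, whichever swing owns it. With $K=27/5$, define
\[
\Phi=6ae+Ke^2,\qquad \bar\Phi=6b\bar e-K\bar e^2 .
\]
These are nonnegative and nondecreasing in $e\ge0$ and $\bar e\in[0,b/3]$. We claim that
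\begin{equation}
b^2-a^2\pm\Phi\pm\bar\Phi\le K\big((b-\bar e)^2-(a+e)^2\big)_+, \label{sw}
\end{equation}
where a sign is $+$ if the swing owns the corresponding number and $-$ otherwise.

If $e+\bar e>\Delta$, decrease the numbers that are not owned until $e+\bar e=\Delta$. The right side stays zero and the left side does not decrease. So assume that $e+\bar e\le\Delta$. After multiplication by $5$, (\ref{sw}) becomes
\[
B+\bar B\le22\Delta(a+b),
\]
where
\begin{align*}
B&=\begin{cases}84ae+54e^2&\text{if $e$ is owned},\\24ae&\text{otherwise},\end{cases}\\
\bar B&=\begin{cases}84b\bar e-54\bar e^2&\text{if $\bar e$ is owned},\\24b\bar e&\text{otherwise}.\end{cases}
\end{align*}

\emph{Case I: Neither is owned.} From $e\le\Delta-\bar e$ and $\bar e\le b/3$,
\[
B+\bar B\le24\Delta(a+\bar e)\le\Delta(24a+8b)\le22\Delta(a+b).
\]

\emph{Case II: Both are owned.} On the triangle $e+\bar e\le\Delta/3$, the sum is increasing in both variables. It is affine along the edge $e+\bar e=\Delta/3$. Its values at the ends of that edge are $\Delta(22a+6b)$ and $\Delta(6a+22b)$.

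\emph{Case III: Only $\bar e$ is owned.} The sum is at most
\[
24a(\Delta-\bar e)+84b\bar e-54\bar e^2 .
\]
This increases on $[0,\Delta/3]$ and equals $22\Delta(a+b)$ at $\bar e=\Delta/3$.

\emph{Case IV: Only $e$ is owned.} The sum increases in both variables and equals $22\Delta(a+b)$ at $(e,\bar e)=(\Delta/3,2\Delta/3)$. This settles $\bar e\le2\Delta/3$. Otherwise $\bar e\le b/3$ forces $a>b/2$. The sum is at most
\[
84ae+54e^2+24b(\Delta-e),
\]
which is convex in $e$. It equals $22\Delta(a+b)$ at $e=\Delta/3$, and $24b\Delta\le22\Delta(a+b)$ at $e=0$.

\emph{Step 3: Summation.} Add (\ref{sw}) over all swings. The terms $\Phi,\bar\Phi$ cancel at every interior $z_j$. The term at $z_0$ is zero, and the term at $z_I$ has a plus sign. The left sides therefore sum to at least the total variation of $(v^*)^2$. By (\ref{wit}) and $v\ge0$, the right sides sum to at most $K\sum_j|v(\xi_j)^2-v(\xi_{j-1})^2|$. This is at most $K$ times the total variation of $v^2$.
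\end{IEEEproof}

We now include resistance and regeneration. On a level road, the wheel force per unit mass is $F=u+R(v)$, where $R(v)=c_0+c_1v+c_2v^2$ and $c_i\ge0$. With regeneration efficiency $\gamma\in[0,1]$ and a loss coefficient $c_3\ge0$, let
\[
J^E=\int_0^{t_p}\big[(Fv)_+-\gamma(Fv)_-+c_3u^2\big]dt .
\]

\begin{corollary}\label{C2}
Suppose that the acceleration limits are absent or inactive and that $v_p=v_0$ is prescribed. Let $\omega=v_{\max}t_p/l$ be the ratio of the speed limit to the mean speed. For all the above parameters and every feasible $x$,
\[
J^E(x^*)\le\Big(\frac{27}{5}+\omega^2\Big)J^E(x).
\]
\end{corollary}

\begin{IEEEproof}
Since $x^*$ minimizes $J^u$, we may take $c_3=0$. Put $D=\int R(v)v\,dt$. Equal end speeds give $\int Fv\,dt=D$ and $\int vu_+dt=J^K/2$. Hence $J^E=\gamma D+(1-\gamma)\int(Fv)_+dt$, and
\[
\max\Big\{D,\frac{1-\gamma}{2}J^K\Big\}\le J^E\le D+\frac{1-\gamma}{2}J^K .
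\]
By Jensen's inequality, $D(x^*)\le lR(v_{\max})\le\omega^2lR(l/t_p)\le\omega^2D(x)$. Theorem~\ref{T2} bounds the other term.
\end{IEEEproof}

\begin{table}[t]
\caption{Guarantees for Problem~\ref{P1}. Starred constants are sharp.}
\label{tab1}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|ccc}\hline
Limits that may be active & $C$ in (\ref{main}) & $J^1$ & $J^K$\\\hline
None & $3^*$ & $3^*$ & $(27/5)^*$\\
Speed & $4$ & $3^*$ & $(27/5)^*$\\
Speed and acceleration & $4\kappa$ & $3+\kappa$ & $(3+\kappa)\frac{v_{\max}}{v_{\min}}$\\\hline
\end{tabular}
\end{table}

\begin{remark}
Table~\ref{tab1} collects the constants. Its last entry requires $v_{\min}>0$. If $v_p\ge v_0$ is prescribed, the constants for $J^1$ and $J^K$ also hold for $\int u_+dt$ and for the accelerating work $\int vu_+dt$. Indeed, these equal $J^1/2$ and $J^K/2$ plus fixed nonnegative terms.
\end{remark}

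\section{Worst-Case Examples}\label{s4}

We first show that the starred constants cannot be lowered.

\begin{theorem}\label{T3}
There are instances of Problem~\ref{P1} with $v_{\min}=0$, with inactive speed and acceleration limits, and with (\ref{cor}) arising only from periodic traffic lights, together with feasible trajectories $x$, for which $J^1(x^*)/J^1(x)$ and $J^K(x^*)/J^K(x)$ are arbitrarily close to $3$ and $27/5$.
\end{theorem}

\begin{IEEEproof}
Fix $N$ and a large $H$. Let $t_0=0$, $t_i-t_{i-1}=H^i$ and $t_p=t_N$. Take $v_0=0$, a free terminal speed, and the limits $0\le v\le2$ and $|u|\le1$. Let $x$ have speed $\min\{t,1\}$, and put $l_i=x(t_i)$ and $l=l_N$.

Let $x^*$ be the $C^2$ cubic spline that agrees with $x$ at $t_0,\dots,t_N$ and has $v^*(0)=0$ and $u^*(t_p)=0$. For $0<i<N$, let $a_i$ be the jump of $\dot u^*$ at $t_i$. Place a light at $l_i$, and choose its offset so that the selected green window ends at $t_i$ if $a_i\ge0$ and starts at $t_i$ otherwise. Then $x$ is feasible. Every $\tilde x$ satisfying (\ref{dyn}) and (\ref{cor}) has
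\[
\int_0^{t_p}u^*(\tilde u-u^*)\,dt=\sum_{i=1}^{N-1}a_i\big(\tilde x(t_i)-l_i\big)\ge0 .
\]
Thus $x^*$ minimizes $J^u$ when the limits are deleted.

Let $W_i=v^*(t_i)$, and let $m_i$ be the mean speed on $[t_{i-1},t_i]$. Continuity of $u^*$ gives
\[
W_{i-1}+2W_i-3m_i=\frac{3m_{i+1}-2W_i-W_{i+1}}{H}
\]
for $0<i<N$. For $i=N$, the left side is zero. As $H\to\infty$, we have $m_i\to1$, and so $W_i\to\bar W_i=1-(-1/2)^i$.

With time on block $i$ rescaled to $s\in[0,1]$, the speed $v^*$ converges as a polynomial to $\bar W_i+(\bar W_{i-1}-\bar W_i)(1-s)^2$. This is $3s-3s^2/2$ on the first block and lies in $[3/4,3/2]$ on the others. Also $v^*(0)=0$ and $u^*\to0$ uniformly. Hence $x^*$ obeys the limits for large $H$.

Both $v$ and $v^2$ have total variation $1$. The two ratios therefore tend to the $N$th partial sums of
\begin{align*}
\sum_{i\ge0}|\bar W_{i+1}-\bar W_i|&=\frac32\sum_{i\ge0}2^{-i}=3,\\
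\sum_{i\ge0}|\bar W_{i+1}^2-\bar W_i^2|&=\frac32\sum_{i\ge0}2^{-i}\Big(2-\frac12\Big(-\frac12\Big)^i\Big)=\frac{27}{5}.
\end{align*}
Letting $N\to\infty$ completes the proof.
\end{IEEEproof}

In this example, each block corrects the previous speed error and overshoots by half of it. The limiting ratios for $J^1$ and $J^K$ are $1.5$ and $2.25$ with one block, and about $2.81$ and $5.03$ with four. The blocks have very unequal lengths. The next example has equal blocks, and shows why the comparison must be made within given windows.

\begin{theorem}\label{T4}
There is $c>0$ such that, for every sufficiently large even $N$, there is a road of $N$ equal blocks separated by lights with one common periodic signal, with prescribed $t_p$ and $v_p=v_0$, and with limits independent of $N$, for which the following holds. Every trajectory that minimizes $J^u$ over all choices of green windows has $J^1$ and $J^K$ at least $c\sqrt N$ times their minima over all such choices.
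\end{theorem}

\begin{IEEEproof}
Let $\epsilon=\delta/\sqrt N$, where $\delta>0$ is a small constant chosen below. The lights are at $1,\dots,N-1$ and are green when $t\in\mathbb Z+[\epsilon,1/2-\epsilon]$. Take $l=N$, $t_p=5N/2$, $v_0=v_p=2/5$, $1/10\le v\le1$ and $|u|\le1$.

First we construct a trajectory with bounded $J^1$ and $J^K$. It spends time $9/4$ on the first block, $2$ on each of the next $N/2-1$, then $3$ on each of the next $N/2-1$, and $11/4$ on the last. It crosses every light at a time in $\mathbb Z+1/4$. Give it speed $1/2$ at the first $N/2$ lights and $1/3$ at the others, and make it cubic on each block. Its speed is constant except on three blocks, whose shapes do not depend on $N$. On those blocks the speed is within $1/6$ of the block mean and $|u|\le1/2$, so the limits hold.

Next consider
\[
x(t)=\frac{2t}{5}-\epsilon\,\zeta(t)\cos\frac{2\pi t}{5}.
\]
Here $\zeta$ is a smooth cutoff that equals $1$ on $[1,t_p-1]$, vanishes near both ends, and has derivatives bounded independently of $N$. For large $N$, the speed lies in $[1/3,1/2]$. Light $i$ is crossed between $2\epsilon$ and $3\epsilon$ after time $5i/2$ if $i$ is even, and between $2\epsilon$ and $3\epsilon$ before it if $i$ is odd. This trajectory is feasible, so the minimum of $J^u$ is at most $C_0N\epsilon^2=C_0\delta^2$ for an absolute constant $C_0$.

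Now take any minimizer of $J^u$. Let $t_i$ be the time at which it reaches position $i$, and put $g_i=t_{i+1}-t_i-5/2$. Each block takes time at most $10$, and the reciprocal of that time is a speed attained on the block. Therefore
\begin{equation}
|g_{i+1}-g_i|\le100\int_{t_i}^{t_{i+2}}|u|\,dt\le100\,\delta\sqrt{20C_0}. \label{pace}
\end{equation}
The last bound also holds for $|g_0|$. Choose $\delta$ to make it at most $1/20$. Then $|g_1|\le1/10$.

For $1\le i\le N-1$, let $s_i\in[\epsilon,1/2-\epsilon]$ be the fractional part of $t_i$. If $1\le i\le N-2$ and $|g_i|\le1/5$, the congruence $s_{i+1}-s_i\equiv1/2+g_i\pmod 1$ forces
\[
|g_i|\ge2\epsilon,\qquad s_{i+1}-s_i=g_i-\tfrac12\sgn g_i .
\]
Two consecutive such $g_i$ cannot have the same sign, since that would give $|s_{i+2}-s_i|\ge3/5$. So if $|g_i|\le1/10$ and $1\le i\le N-3$, then $g_{i+1}$ has the opposite sign, and (\ref{pace}) gives $|g_{i+1}|\le1/20$. By induction, $|g_{i+1}-g_i|\ge4\epsilon$ for all these $i$. Summing (\ref{pace}) yields
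\[
200J^1\ge4\delta\,\frac{N-3}{\sqrt N}.
\]
Since $J^K\ge J^1/10$, both claims follow.
\end{IEEEproof}

\section{Conclusions}\label{s5}

For a given arrival time and given green windows, the least-squares trajectory is optimal up to a rescaling by $4\kappa$ for every convex nondecreasing cost of $|u|$. With inactive acceleration limits, it loses at most a factor $3$ in speed variation and $27/5$ in kinetic energy turnover, and both factors are sharp. These are worst-case values and do not predict typical losses.

The quadratic criterion is less reliable for choosing windows, because it can prefer many small oscillations to a few larger changes of speed. A planner retains the guarantees over all arrival times and windows if it generates the least-squares candidate for each choice and selects among them by the cost of actual interest. For the constants that require inactive limits, this requirement applies to the candidate with the best trajectory's arrival time and windows.

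Some questions remain open. We have not found the sharp constant in (\ref{main}) when limits are active. With active acceleration limits, our bound for $J^K$ depends on $v_{\max}/v_{\min}$. Finally, the speed-dependent safety gap used in \cite{mc2} is not of the form (\ref{cor}) and is not covered.

\appendices

\section{Proof of Lemma~\ref{L1}}\label{A1}

The function $g(s)/s$ is nondecreasing. The weight $s(s-2d/3)$ has integral zero on $[0,d]$ and changes sign once, from negative to positive. The integral of their product is therefore nonnegative, which is (\ref{cen}). Formula (\ref{prod}) follows by direct integration.

\section{Proof of Lemma~\ref{L2}}\label{A2}

\subsection{The Approximating Problems}

For each $t$, the controls that violate $x(t)\in X(t)$ form an open subset of the separable space $L^2$. Countably many of these sets have the same union as all of them. Hence (\ref{cor}) is equivalent to its restriction to a countable set of times. Write this set as an increasing union of finite sets $F_n$.

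Let $x_n^*$ minimize $J^u$ subject to (\ref{dyn}), the limits widened by $1/n$, and $\operatorname{dist}(x(t),X(t))\le1/n$ for $t\in F_n$. The feasible control sets are closed, convex and decreasing, and their intersection is that of Problem~\ref{P1}. Since $\|u_n^*\|_{L^2}\le\|u^*\|_{L^2}$, every weak limit point of $u_n^*$ is feasible and optimal, and so equals $u^*$. The same norm bound then gives strong convergence.

To construct $u_n$, average $u$ over the intervals of a fine partition. This preserves the acceleration limits and $\int u\,dt$. Restore $x(t_p)=l$ by adding a small multiple of the function equal to $1$ on the first half of $[0,t_p]$ and $-1$ on the second. For a fine enough partition, the resulting step function is within $1/n$ of $u$ in $L^2$. Its trajectory $x_n$ satisfies (\ref{dyn}), and satisfies all the relaxed inequalities with margin at least $1/(2n)$.

\subsection{The Multipliers}

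Keep the acceleration limits as the domain of the relaxed problem, and adjoin the other constraints. The position and speed inequalities hold strictly at $x_n$. Small bounded perturbations of $u_n$ stay in the domain and move the one or two prescribed terminal values over a neighborhood. The multiplier theorem for convex programs therefore applies \cite[Ch.~8]{luen}. It shows that $f$ minimizes, over this domain,
\[
\frac12\int_0^{t_p}u^2dt-\sum_{j\ge1}a_jx(t_j)-a_0v(t_p)+\int_{[0,t_p]}v\,d\mu ,
\]
where the $t_j$ range over $F_n\cup\{t_p\}$, and $a_0=0$ if the terminal speed is free.

Let $Z^+$ and $Z^-$ be the disjoint closed sets where $v_n^*$ equals its upper and lower limit. By complementary slackness, the finite measure $\mu$ is supported on $Z=Z^+\cup Z^-$, is nonnegative on $Z^+$, and is nonpositive on $Z^-$. For $0<t_j<t_p$, complementary slackness and the strict feasibility of $x_n$ also give
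\begin{equation}
a_j\ne0\quad\Longrightarrow\quad a_jy(t_j)>0. \label{cs}
\end{equation}
Pointwise minimization yields $f=\sat\lambda$, where
\[
\lambda(t)=a_0+\sum_{j\ge1}a_j(t_j-t)_+-\mu\big((t,t_p]\big).
\]
Thus $d\lambda=p\,dt+d\mu$, where the step function $p(t)=-\sum_{t_j>t}a_j$ jumps by $a_j$ at $t_j$.

\subsection{Properties (a)--(d)}

At an interior point $t\in Z^+$, the speed is maximal, so $\lambda(t^-)\ge0\ge\lambda(t^+)$. The jump of $\lambda$ there is $\mu(\{t\})\ge0$, so both one-sided limits vanish. The argument on $Z^-$ is symmetric.

Because the limits were widened, $0\notin Z$, and $t_p\notin Z$ when the terminal speed is prescribed. When it is free, $\lambda(t_p^-)=-\mu(\{t_p\})$, and the one-sided version of the preceding argument shows that this is zero. Hence $\lambda$ is continuous and vanishes on $Z$, and (b) holds.

Consider a closed interval in whose interior $p$ is constant. If two points of $Z$ in it bounded a gap of $Z$, then $\lambda$ would be affine on the gap and zero at both ends. The speed would be constant on the gap, which would put the gap in $Z$. So $Z$ is a finite union of intervals and points, and (a) follows.

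The nondegenerate intervals of $Z$ are the cruise arcs, and $d\mu=-p\,dt$ on them. On an arc in $Z^+$, this gives $p\le0$, while $\dot y\le0$ because $x_n$ obeys the speed limit. Both signs are reversed on $Z^-$. This proves (c).

Finally, $y$ is piecewise polynomial, so finitely many of its zeros divide $[0,t_p]$ into intervals on which $y\ge0$ or $y\le0$. By (\ref{cs}), $p$ is monotone in the required direction in each of them, which proves (d). If limits are deleted, the same proof applies with the clipping omitted, and with $\mu=0$ when there are no speed limits.

\end{document}
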